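# Mirror Flow Matching up to the Boundary: Matched Tails and Monotypic Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror flow matching keeps every sample inside a convex domain. We ask whether it also places the right mass near the boundary, so that the ratio of the generated density to the true one tends to 1 uniformly. We study the regularized mirror map of Guan, Balasubramanian and Ma, with exponent $\kappa$, and smooth targets with boundary exponent $\beta$. On a positively curved domain, a Student-$t$ prior with $\nu$ degrees of freedom succeeds exactly when $\kappa\nu=\beta$. Then $N$ Euler steps give uniform relative error $O(1/N)$, without early stopping. On a simple polytope, every Student-$t$ prior fails. With a prior adapted to the facets, the sampler follows the interpolation with uniform relative error $O(1/N)$ if and only if the polytope is *monotypic* in the sense of McMullen, Schneider and Shephard. On every other polytope, the maximal speed of the flow relative to the constraint slacks is non-integrable in time, whatever the prior. On generic polytopes other than polygons and simplices, adapted priors give an unbounded output density ratio at every step size, for a dense set of targets.

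## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023b; Albergo and Vanden-Eijnden, 2023) turns a prior into a target by following the averaged velocity of straight paths. Take independent $Z_0\sim p_0$ and $Z_1\sim p_1$ in $\mathbb R^d$, $d\ge2$, and let $p_t$ be the law of $Z_t=(1-t)Z_0+tZ_1$. The field
$$v(z,t)=\frac{\mathsf m_t(z)-z}{1-t},\qquad \mathsf m_t(z)=\mathbb E[Z_1\mid Z_t=z],$$
satisfies $\partial_tp_t+\nabla\cdot(p_tv)=0$. A sampler applies Euler's method to a learned approximation of $v$.

**Constrained Domains.** Suppose the target $\pi_1$ lives on a bounded convex set $\mathcal K=\{x:\phi_i(x)<0,\ i\in[m]\}$, with slacks $s_i=-\phi_i$. One can then generate in the dual coordinates of a mirror map (Liu et al., 2023a). Guan et al. (2025) proposed the potential $\Psi=\frac12|x|^2-\frac1{1-\kappa}\sum_is_i^{1-\kappa}$, $0<\kappa<1$, whose dual coordinates are
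$$z=\nabla\Psi(x)=x+\sum_i\lambda_i\nabla\phi_i(x),\qquad \lambda_i=s_i^{-\kappa}.\tag{1}$$
They paired it with a Student-$t$ prior, proved a Wasserstein bound under early stopping, and argued that the map and the prior should be chosen together.

A Wasserstein bound barely sees the boundary layer, although that layer determines how often a sample nearly violates one or several constraints. We therefore use the uniform relative error
$$D_\infty(\mu,\mu')=\Big\|\log\frac{d\mu}{d\mu'}\Big\|_\infty,$$
which is infinite when the laws are not equivalent. It controls the probability of every event up to a factor, and it is the same in primal and dual coordinates. Mangoubi and Vishnoi (2022) studied this distance for Markov chain samplers on convex bodies. Our question is the following.

> *On which domains, and with which priors, is mirror flow matching accurate in $D_\infty$?*

### 1.1 Challenges and Solutions

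**Methodological Challenges.** On a polytope, (1) sends the layer next to a facet to a tube around its normal ray. No isotropic prior has such tails. Giving the prior the same tubes may still not suffice. The two independent endpoints can be close to different facets, and their dual average can then land where neither law has comparable mass. We show that this is avoided exactly on a class of polytopes introduced in 1974 for their intersection properties.

**Theoretical Challenges.** The dual density varies on very different scales along and across a tube, so we replace Euclidean Lipschitz estimates by estimates in a local norm. For the negative results, errors made at different Euler steps might cancel. We rule this out on generic polytopes by computing the far-field limit of the whole sampler.

**Contributions.** Theorem 7 determines when a Student-$t$ prior works. Theorem 8, the main result, characterizes the polytopes on which the flow can be made accurate up to the boundary. Theorem 9 shows that on generic polytopes the failure reaches the final output.

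## 2 Ingredients for Boundary Accuracy

Call $\mathcal K$ *round* if $m=1$ and $\phi_1$ is smooth near $\overline{\mathcal K}$ with $\nabla^2\phi_1\succ0$. For a *polytope*, $\phi_i=a_i^\top x-b_i$, and each constraint defines a distinct facet $F_i$. A polytope is *simple* if each vertex lies on exactly $d$ facets.

Fix $\beta\ge1$. A law on $\mathcal K$ is *regular* if its density is $q\prod_is_i^{\beta-1}$, with $q$ smooth and positive near $\overline{\mathcal K}$.

**Assumption 1.** The domain is round or a polytope, the target is regular, and $\alpha:=\beta/\kappa>2$.

This assumption is in force throughout. A regular law has mass of order $\delta^\beta$ within $\delta$ of the boundary, and $\alpha>2$ is the second-moment condition of Guan et al. The case $\beta=1$ includes uniform laws and truncated Gaussian mixtures. Constants $c,C$, and those implicit in $\asymp$, may depend on $\mathcal K$, $\kappa$, $\beta$, the prior and the target.

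### 2.1 Ingredient 1: A Local Norm

Regard the $\lambda_i$ as functions of $z$. For $\xi\in(0,\infty)^m$, put $M[\xi]=\xi_1^2I$ on a round domain and $M[\xi]=\sum_i\xi_i^2a_ia_i^\top$ on a polytope. Write $\|u\|_S^2=u^\top S^{-1}u$, and define
$$M(z)=M[\lambda(z)],\qquad \|u\|_z=\|u\|_{M(z)},\qquad W(z)=\frac{\prod_i\lambda_i(z)^{-\alpha}}{\sqrt{\det M(z)}}.$$
A smooth function $f$ is *tame* if $|\nabla^jf(z)[u_1,\dots,u_j]|\le C_j\prod_l\|u_l\|_z$ for every $j\ge1$. A dual density $p$ is *matched* if $p\asymp W$ and $\log p$ is tame.

**Lemma 1.** *The map (1) is a diffeomorphism onto $\mathbb R^d$, and*
$$\max_i\lambda_i\asymp1+|z|,\qquad M(z)\succeq cI,\qquad \|z\|_z\le C.$$
*If $\mathcal K$ is round or a simple polytope, then each $\log\lambda_i$ is tame and every regular law has a matched dual density.*

In these two cases, integration along segments gives
$$\lambda_i(\theta z+u)\asymp\lambda_i(z)\qquad(1/2\le\theta\le2,\ |u|\le C).\tag{2}$$
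On a round domain $W\asymp(1+|z|)^{-d-\alpha}$, so the Student-$t$ density with $\nu=\alpha$ is matched.

### 2.2 Ingredient 2: The Normal Fan

**Example 2.** Let both endpoints be uniform on the octahedron $\{\|x\|_1<1\}\subset\mathbb R^3$. The facet normals $(1,1,1)$ and $(1,-1,-1)$ sum to an interior point of the normal cone at the vertex $e_1$. With probability of order $\delta^2$, one endpoint is at distance about $\delta$ from the first facet and the other from the second. Their mirror midpoint is then within $O(\delta)$ of $e_1$. Each endpoint law gives that region mass only $O(\delta^3)$.

For $I\subset[m]$, let $\operatorname{pos}I$ be the cone generated by $(a_i)_{i\in I}$. A set $I$ with linearly independent normals is *primitive* if $\operatorname{pos}I$ contains no other $a_j$. It is a *face set* if it consists of all the facets containing some face. The empty set is a face set.

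**Definition 3.** A polytope is *monotypic* if every primitive set is a face set.

McMullen et al. (1974) introduced this class as the polytopes whose combinatorial type is determined by their facet normals. The equivalence with Definition 3 follows from their Theorem 1 (properties M3′ and M4; see also Bui, 2022). Our proofs use only Definition 3. Polygons, simplices and their products, including boxes, are monotypic.

The analytic counterpart is a subadditivity property at a point $z$:
$$M(z)\preceq C\big(M(z')+r^2M(y)\big)\quad\text{whenever } z=z'+ry,\ 0\le r\le1.\tag{S}$$
On a round domain, (S) holds everywhere by the triangle inequality.

**Lemma 4.** *Let $\mathcal K$ be a polytope.*

*(a) If $\mathcal K$ is monotypic, then it is simple and (S) holds everywhere with one constant.*

*(b) Otherwise there are a set $I$, all of whose proper subsets are face sets, and a vector $\zeta=\sum_{i\in I}\xi_ia_i$ with all $\xi_i>0$, such that $\zeta$ is in the relative interior of the normal cone of a face $G$ of codimension greater than $|I|$.*

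## 3 Mirror Flow Matching with a Matched Prior

**Algorithm 1.**

1. Choose a prior and learn $\hat v\approx v$ in the dual coordinates (1).
2. Set $h=1/N$ and draw $\bar z_0\sim p_0$.
3. For $n=0,\dots,N-1$, set $\bar z_{n+1}=\bar z_n+h\hat v(\bar z_n,nh)$.
4. Return $(\nabla\Psi)^{-1}(\bar z_N)$.

This is the sampler of Guan et al., with a general prior and without early stopping. Let $\pi_t$ and $\hat\pi_{nh}$ be the primal laws corresponding to $Z_t$ and $\bar z_n$.

Regular priors are often explicit. Examples are the symmetric Dirichlet law on a simplex, a product of Beta laws on a box, and the uniform law when $\beta=1$.

**Proposition 5.** *Let $\mathcal K$ be round or a simple polytope, and let $p_0,p_1$ be matched. Suppose (S) holds with a fixed constant at the points $\theta z$, $1\le\theta\le2$. Then at $z$, for all $t\in[0,1]$ and $u\in\mathbb R^d$,*
$$p_t\asymp W,\qquad \|v\|_z\le C,\qquad \|\partial_uv\|_z\le C\|u\|_z,$$
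$$|\partial_t^n\partial_u^j\log p_t|\le C\|u\|_z^j\qquad(1\le n+j\le2).$$

Neither endpoint of the time interval is singular in these bounds. The proof, in Appendix B, uses a partition of unity adapted to the local norm, in the manner of Hörmander (1985, §18.4).

## 4 Theoretical Results

A uniform conclusion requires uniform control of the learned field.

**Assumption 2.** At each grid time $\hat v$ is $C^1$ in $z$, and for some $\varepsilon\in[0,1]$ and all $z,u$,
$$\|\hat v-v\|_z\le\varepsilon,\qquad \|\partial_u(\hat v-v)\|_z\le\varepsilon\|u\|_z.$$

**Proposition 6.** *Let $\mathcal K$ be round or monotypic, and let the prior be matched. Under Assumption 2, for $h\le c$,*
$$\max_{0\le n\le N}D_\infty(\hat\pi_{nh},\pi_{nh})\le C(h+\varepsilon).\tag{3}$$

### 4.1 Guarantees for Student-$t$ Priors

**Theorem 7.** *Let the dual prior be Student-$t$ with $\nu>0$ degrees of freedom.*

*(i) If $\mathcal K$ is round and $\kappa\nu=\beta$, then (3) holds under Assumption 2 for $h\le c$.*

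*(ii) Suppose $\mathcal K$ is round and $\kappa\nu\ne\beta$, or $\mathcal K$ is a simple polytope. Then, even with $\hat v=v$, we have $D_\infty(\hat\pi_{nh},\pi_1)=\infty$ for every $N$ and every stopping index $n\le N$.*

Thus $\kappa\nu=\beta$ is the exact rule linking the map and the prior on round domains. For regular targets, the hypotheses of the primal theorem of Guan et al. force $\kappa\nu<\beta$.

### 4.2 Guarantees on Polytopes

Define the relative speed
$$\omega(t)=\operatorname*{ess\,sup}_z\ \max_i|\nabla\log\lambda_i(z)\cdot v(z,t)|.$$
Up to the factor $\kappa$, this is the largest rate at which the flow changes the logarithm of a slack. It is defined for every prior, since $\mathbb E|Z_1|<\infty$.

**Theorem 8.** *For any polytope $\mathcal K$ and any regular target, the following are equivalent.*

*(a) $\mathcal K$ is monotypic.*

*(b) For every regular prior, $\omega$ is bounded, and (3) holds under Assumption 2 for $h\le c$.*

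*(c) For some regular prior and some $N\ge2$, the sampler with $\hat v=v$ has $\max_nD_\infty(\hat\pi_{nh},\pi_{nh})<\infty$.*

*(d) For some prior, which may be any probability measure on $\mathcal K$, we have $\int_0^1\omega(t)\,dt<\infty$.*

Condition (a) involves only the facet normals. The obstruction therefore cannot be removed by decreasing $\kappa$, or by fitting the prior to the target.

Statement (c) concerns the whole sampling path. The next theorem concerns the output alone.

**Theorem 9.** *Let $d\ge3$, and let $\mathcal K$ be a simple polytope, not a simplex, in which any $d$ facet normals are linearly independent. Fix a regular prior and a regular law $\pi$. There is a facet $F_k$ such that the following holds for all but countably many $\gamma>0$. For the target $\pi_1\propto(1+\gamma s_k)\pi$, with $\hat v=v$,*
$$\sup_E\frac{\hat\pi_1(E)}{\pi_1(E)}=\infty\qquad\text{for every }N.$$

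So an arbitrarily small affine tilt of any regular target makes the sampler overweight some events by arbitrarily large factors.

We now compare with earlier guarantees.

- The bound of Guan et al. contains the terms $he^{6L_1}/L_1$ and $1-T$, where $T$ is the stopping time and $L_1\ge c(1-T)^{-2}$. It therefore decays no faster than $(\log N)^{-1/2}$.
- Zhou et al. (2026) obtain total variation error $\widetilde O(1/N)$ relative to an early-stopped marginal, for a class of sources that includes Student-$t$ laws.
- With Gaussian sources, Stéphanovitch (2026) obtains $W_2$ error $O(\sqrt d\log^2N/N)$ for weakly log-concave targets. Gao and Jiao (2026) obtain nearly minimax $W_2$ rates on the cube.

These bounds are additive, so they do not control the relative probability of rare boundary events. Bound (3) does, and it gives total variation error $O(h+\varepsilon)$ to the target itself.

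It also gives $W_2(\hat\pi_1,\pi_1)=O(h+\varepsilon)$. Indeed, a regular law is a bounded perturbation of a log-concave law, so it has a finite Poincaré constant $C_P$. Peyre's (2018) inequality $W_2(\mu,\mu')\le2\|\mu-\mu'\|_{\dot H^{-1}(\mu)}$ then yields $W_2^2\le4C_P\,\chi^2(\hat\pi_1\|\pi_1)$.

The stronger conclusion has a price. Our targets are smooth, Assumption 2 is stronger than a mean-square bound, and we do not track the dependence on $d$. Our negative results are compatible with convergence in the additive metrics.

## 5 Conclusion

The boundary accuracy of mirror flow matching depends on the geometry of the domain. On round domains a Student-$t$ prior needs $\kappa\nu=\beta$, and on polytopes the deciding property is monotypy. For non-monotypic polytopes outside the general position of Theorem 9, we have proved failure along the path but not at the output. It also remains open whether a data-independent prior with a dependent coupling can repair these polytopes.

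## References

- M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.
- L. Ambrosio and G. Crippa. Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh A*, 144, 2014.
- V. Bui. Every generating polytope is strongly monotypic. arXiv:2210.07690, 2022.
- Y. Gao and Y. Jiao. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225, 2026.
- B. Grünbaum. *Convex Polytopes*, 2nd edition. Springer, 2003.
- Y. Guan, K. Balasubramanian and S. Ma. Mirror flow matching with heavy-tailed priors for generative modeling on convex domains. arXiv:2510.08929, 2025.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.
- G. Li, Y. Wei, Y. Chi and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
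- F. Lindskog, S. I. Resnick and J. Roy. Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. *Probab. Surveys*, 11, 2014.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- G.-H. Liu, T. Chen, E. Theodorou and M. Tao. Mirror diffusion models for constrained and watermarked generation. *NeurIPS*, 2023a.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023b.
- O. Mangoubi and N. K. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. *NeurIPS*, 2022.
- P. McMullen, R. Schneider and G. C. Shephard. Monotypic polytopes and their intersection properties. *Geom. Dedicata*, 3:99–129, 1974.
- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 24, 2018.
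- A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
- Y. Zhou, L. Zheng, Y. Chen and G. Li. Flow matching from non-Gaussian sources: a theory of efficient sampling. arXiv:2611.26407, 2026.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Fix $x_0\in\mathcal K$. Convexity gives $\nabla\phi_i(x)\cdot(x-x_0)\ge s_i(x_0)-s_i(x)$, so $z\cdot(x-x_0)\ge c\sum_i\lambda_i-C$. Together with (1) and $\lambda_i\ge c$, this proves the three estimates. In particular $\nabla\Psi$ is proper. Since $\nabla^2\Psi\succeq I$, it is a diffeomorphism onto $\mathbb R^d$.

For the remaining claims we work in finitely many charts. On a chart, let $\mathcal A$ consist of the functions $f(x,1/\lambda_1,\dots,1/\lambda_m)$, with $f$ smooth near the closure of the range of its argument. These functions are bounded. If one is bounded below by a positive constant, then its reciprocal and logarithm are in $\mathcal A$.

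In each chart we give vector fields $D_1,\dots,D_d$. Each is some $\lambda_i$ times a constant vector field in $z$, and together they are uniformly equivalent to an orthonormal frame for $\|\cdot\|_z$. We check that
$$D_ix\in\mathcal A^d,\qquad D_i\log s_j\in\mathcal A.\tag{4}$$
It follows that $D_i\mathcal A\subset\mathcal A$. By induction, derivatives of any order along the frame vectors are combinations of iterated $D_i$'s with coefficients in $\mathcal A$. Hence the members of $\mathcal A$ and the $\log\lambda_j$ are tame.

*Round domains.* Use one chart, with $D_i=\lambda\partial_{z_i}$. Put
$$n=\nabla\phi,\qquad G=\nabla^2\phi+\lambda^{-1}I,\qquad \Delta=s+\kappa n^\top G^{-1}n.$$
Since $n\ne0$ on the boundary, $\Delta\ge c$. The Hessian $H=\nabla^2\Psi=\lambda(G+\kappa nn^\top/s)$ satisfies
$$\lambda H^{-1}=G^{-1}-\frac{\kappa G^{-1}nn^\top G^{-1}}{\Delta},\qquad n^\top\lambda H^{-1}=\frac{s\,n^\top G^{-1}}\Delta,\qquad \det H=\frac{\lambda^d\Delta\det G}{s}.$$
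The first two identities give (4). By the third, the dual density is $\lambda^{-d-\alpha}q/(\Delta\det G)$, which is matched.

*Simple polytopes.* Identify a vertex with the set $V$ of its facets. For small $c$, the charts $\{s_j>c\text{ for all }j\notin V\}$ cover $\mathcal K$. On such a chart use $D_i=\lambda_i\partial_{a_i}$, $i\in V$.

Let $A$ have rows $a_i^\top$, and put $L=\operatorname{diag}(\lambda_i)$ and $\Sigma=\operatorname{diag}(s_i)$, all for $i\in V$. Then
$$H=A^\top(G+\kappa L\Sigma^{-1})A=A^\top LT\Sigma^{-1}A,\qquad T=\kappa I+L^{-1}G\Sigma,$$
where $G\succ0$ has entries in $\mathcal A$. The eigenvalues of $L^{-1}G\Sigma$ are positive, so $\det T\ge\kappa^d$ and $T^{-1}$ has entries in $\mathcal A$.

The vectors $D_ix$ are the columns of $A^{-1}\Sigma T^{-1}$, and $D_i\log s_j=-(T^{-1})_{ji}$ for $j\in V$. The other slacks are bounded below, so (4) holds. Finally, the dual density is $\prod_{i\in V}\lambda_i^{-1-\alpha}$ times a member of $\mathcal A$ bounded away from zero. It is therefore matched. ∎

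### A.2 Proof of Lemma 4

The normal cones $\mathcal N(G)=\operatorname{pos}\{i:G\subset F_i\}$ form a complete fan. A normal $a_j$ belongs to $\mathcal N(G)$ only if $G\subset F_j$, and it then spans an extreme ray.

For a simple polytope, every $z$ has unique *fan coordinates* $\bar\lambda(z)\ge0$, supported on a face set, with $z=\sum_i\bar\lambda_i(z)a_i$. They are continuous and piecewise linear, hence Lipschitz. In each chart above $z=\sum_{i\in V}\lambda_ia_i+O(1)$, so
$$|\lambda_i(z)-\bar\lambda_i(z)|\le C.\tag{5}$$

**(a)** We first show that $\operatorname{pos}I$ is a union of normal cones whenever $I$ is independent. This holds if $I$ is primitive. Otherwise the cone contains another normal $a_j=\sum_{i\in I}c_ia_i$. It is then the union, over those $i$ with $c_i>0$, of the cones obtained by replacing $a_i$ with $a_j$. Each of these contains fewer normals, so induction applies.

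Apply this to a basis chosen from the generators of a vertex cone. The cone of that basis contains a full-dimensional normal cone, so it equals the vertex cone. Thus $\mathcal K$ is simple.

Now let $z=z'+ry$ and $\xi=\lambda(z')+r\lambda(y)$. Then $M[\xi]\asymp M(z')+r^2M(y)$, and $\tilde z=\sum_j\xi_ja_j$ equals $z+O(1)$.

Consider the polyhedron $\{\xi'\ge0:\sum_j\xi'_ja_j=\tilde z\}$. The point $\xi$ is a convex combination of at most $m+1$ of its vertices, plus a nonnegative vector. Hence some vertex satisfies $\xi'\le(m+1)\xi$. Its support $I$ is independent.

The smallest normal cone containing $\tilde z$ lies in $\operatorname{pos}I$. So the vectors $\bar\lambda_i(\tilde z)a_i$ have nonnegative coordinates in $(a_j)_{j\in I}$, and these coordinate vectors sum to $\xi'$. Consequently
$$\bar\lambda_i(\tilde z)a_i\in(m+1)\sum_j[0,\xi_j]a_j.$$
By Cauchy–Schwarz, $\bar\lambda_i(\tilde z)^2a_ia_i^\top\preceq CM[\xi]$. Property (S) follows from (5) and $M[\xi]\succeq cI$.

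**(b)** Take a smallest primitive set $I$ that is not a face set. Its proper subsets are primitive, hence face sets.

Suppose the relative interior of $\operatorname{pos}I$ were covered by normal cones of dimension at most $|I|$. One of them, $\mathcal N$, would meet it in dimension $|I|$, and would have the same span. The relative boundary of $\operatorname{pos}I$ consists of lower-dimensional normal cones, so it misses the relative interior of $\mathcal N$. By connectedness, $\mathcal N\subset\operatorname{pos}I$.

Primitivity now forces the generators of $\mathcal N$ to be exactly those of $I$, a contradiction. An uncovered point is the required $\zeta$. ∎

## B Proof for Section 3

For $r\in[0,1]$, write $f*_rg(z)=\int f(z-ry)g(y)\,dy$. Let $p,p'$ be matched, and put $P_r=p*_rp'$ and $Q_r=p*_r(yp')$. We claim that at a point $z$ satisfying (S), for $\|u\|_z\le1$ and $n+j\le2$,
$$P_r\ge cW,\qquad |\partial_r^n\partial_u^jP_r|\le CW,\qquad \|Q_r\|_z+\|\partial_uQ_r\|_z\le CW.\tag{6}$$
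The lower bound follows from (2) by restricting the integral to $|y|\le1$.

**Step 1: decomposition.** A *bump of shape $S$ and mass $\mu$* is a smooth function $f$, supported in $\{\|z\|_S\le C\}$, with
$$|\nabla^jf[u_1,\dots,u_j]|\le C_j\,\mu\,(\det S)^{-1/2}\prod_l\|u_l\|_S\qquad(j\ge0).$$
Choose a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to 1. For $k\in\mathbb Z^m$ set
$$p_k=p\prod_i\chi(\log\lambda_i-k_i),\qquad M_k=M[(e^{k_i})_i],\qquad \mu_k=e^{-\alpha\sum_ik_i}.$$
Only indices with all $k_i\ge-C$ occur. By Lemma 1, $p_k$ is a bump of shape $M_k$ and mass $\mu_k$, uniformly in $k$. Decompose $p'=\sum_lp'_l$ in the same way.

Summing the masses shows that, under any matched law,
$$\mathbb P(\lambda_i\ge\tau_i\text{ for all }i\in E)\le C\prod_{i\in E}\tau_i^{-\alpha}.\tag{7}$$
In particular, second moments are finite. Also $\sum_k|\nabla^jp_k|$ is bounded. Thus all the derivatives in (6) are continuous and may be computed term by term.

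**Step 2: one pair of bumps.** Let $f,g$ be bumps with the shapes and masses of $p_k,p'_l$, and put $S=M_k+r^2M_l$. Any $u$ splits as $u=u'+ru''$, where $u'=M_kS^{-1}u$ and $u''=rM_lS^{-1}u$. We have
$$\|u'\|_{M_k}^2+\|u''\|_{M_l}^2=\|u\|_S^2,\qquad \partial_u(f*_rg)=(\partial_{u'}f)*_rg+f*_r\partial_{u''}g.$$
Bound each bump and its derivatives by a multiple of the centered Gaussian density whose covariance is its shape. Convolving the Gaussians gives
$$|\partial_{u_1}\cdots\partial_{u_j}(f*_rg)|\le C\mu_k\mu_l(\det S)^{-1/2}\prod_i\|u_i\|_S.\tag{8}$$

Write $y=\sum_ay_a\mathbf e_a$, where the $\mathbf e_a$ are the columns of $M_l^{1/2}$. Each $y_ag$ is a bump of the same shape and mass as $g$, and
$$f*_r(yg)=\sum_a\mathbf e_a\,f*_r(y_ag),\qquad \partial_r(f*_rg)=-\sum_a\partial_{\mathbf e_a}\big(f*_r(y_ag)\big).\tag{9}$$
Since $S\succeq cI$ and $S\succeq r^2M_l$,
$$\|\mathbf e_a\|_S\le C\rho_l,\qquad \rho_l:=\prod_i\min(e^{l_i},1/r)\ge c.$$

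A pair $(k,l)$ contributes at $z$ only if $z\in\operatorname{supp}p_k+r\operatorname{supp}p'_l$. For such a pair, (S) gives $M(z)\preceq CS$. All eigenvalues of $M(z)^{-1}S$ are then bounded below, so
$$c\|u\|_S\le\|u\|_z\le C\Big(\frac{\det S}{\det M(z)}\Big)^{1/2}\|u\|_S.$$
By (8) and (9), the pair contributes at most $C\rho_l^2\mu_k\mu_l(\det M(z))^{-1/2}$ to each quantity bounded above in (6).

**Step 3: summation.** For a contributing pair, put $\xi_i=\max(e^{k_i},re^{l_i})$, so that $M(z)\preceq CM[\xi]$. There is a permutation $\sigma$ such that $\xi_i\ge c\lambda_{\sigma(i)}(z)$ for all $i$.

This is immediate on a round domain. On a polytope, removing $j-1$ rank-one terms shows that the $j$th largest eigenvalue of $M[\xi]$ is at most $C$ times the $j$th largest $\xi_i^2$. The $j$th largest eigenvalue of $M(z)$ is at least $c$ times the $j$th largest of $(\lambda_i^2)_{i\in V}$, where $V$ is a chart containing $z$. The remaining $\lambda_i$ are bounded, and the claim follows.

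For each $\sigma$, the sum of $\rho_l^2\mu_k\mu_l$ under these constraints factorizes over $i$. Since $\alpha>2$ and $r\le1$, a single factor is at most
$$\sum_{\substack{k,l\ge-C\\ \max(e^k,re^l)\ge\tau}}e^{-\alpha(k+l)}\min(e^l,1/r)^2\le C\tau^{-\alpha}\sum_{l\ge-C}e^{(2-\alpha)l}+Cr^{\alpha-2}\tau^{-\alpha}\le C\tau^{-\alpha}.$$
Taking $\tau=c\lambda_{\sigma(i)}(z)$ proves (6).

**Step 4: the flow.** For $t\le1/2$, take $(p,p')=(p_0,p_1)$, $r=t/(1-t)$ and $\tilde z=z/(1-t)$. Then
$$p_t(z)=(1-t)^{-d}P_r(\tilde z),\qquad \mathsf m_t(z)=Q_r(\tilde z)/P_r(\tilde z).$$
Proposition 5 follows from (6), (2), $\|z\|_z\le C$ and the chain rule. For $t\ge1/2$, exchange the endpoints and use $v=(z-\mathbb E[Z_0\mid Z_t=z])/t$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 6

We compare densities one step at a time, as Li et al. (2024) and Zhou et al. (2026) do for total variation.

Fix a grid time $t$ and let $\Phi(z)=z+h\hat v(z,t)$. Proposition 5 and Assumption 2 bound $\|\hat v\|_z$ and the eigenvalues of $\nabla\hat v$. In particular $|\hat v|\le C(1+|z|)$. For small $h$, the map $\Phi$ is therefore a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism.

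With $\hat v$ and $\nabla\hat v$ evaluated at $(z,t)$, set
$$\mathcal E(\tau)=\log p_{t+\tau}(z+\tau\hat v)+\log\det(I+\tau\nabla\hat v)-\log p_t(z).$$
Then $\mathcal E(0)=0$. By the continuity equation,
$$\mathcal E'(0)=\nabla\log p_t\cdot(\hat v-v)+\nabla\cdot(\hat v-v)=O(\varepsilon).$$

Since the $\log\lambda_i$ are tame, $g(\tau)=\|\hat v\|_{z+\tau\hat v}$ satisfies $|g'|\le Cg^2$. It stays bounded on $[0,h]$ for small $h$. Proposition 5 then gives $|\mathcal E''|\le C$, so
$$D_\infty(\Phi_\#p_t,p_{t+h})=\sup_z|\mathcal E(h)|\le Ch(h+\varepsilon).$$
The distance $D_\infty$ satisfies the triangle inequality and is preserved by a common diffeomorphism. Summing over the steps proves (3). ∎

### C.2 Proof of Theorem 7

Part (i) is a case of Proposition 6. In (ii), constants may depend on $N$. The exact Euler step is
$$z\longmapsto\frac{1-t-h}{1-t}\,z+\frac h{1-t}\,\mathsf m_t(z).\tag{10}$$
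Here $\mathsf m_0$ is constant, and the last step is $\mathsf m_{1-h}$.

Fix $t\in(0,1)$. We have $p_t(z)\ge c(1+|z|)^{-d-\nu}$. Split the conditional expectation according to whether $|z-tZ_1|<\eta|z|$, and let $w$ be the conditional probability of this event. For $|z|\ge1$,
$$t\,\mathsf m_t(z)=w\big(z+O(\eta|z|)\big)+O_\eta(1),\qquad w\le\min\Big\{1,\ C|z|^{d+\nu}\sup_{|z-ty|<\eta|z|}p_1(y)\Big\}.\tag{11}$$
Recall that $\mathbb P(|Z_1|>R)\asymp R^{-\alpha}$.

*Case $\nu>\alpha$.* By (11), each step has linear growth. Every iterate has tail $O(R^{-\nu})$, which is too light.

*Round domain, $\nu<\alpha$.* By (11), $|\mathsf m_t(z)|\le C(1+|z|)^\theta$, where $\theta=\max(0,1+\nu-\alpha)<1$. For $n<N$ we get $\bar z_n=(1-nh)\bar z_0+o(|\bar z_0|)$, whose tail is too heavy.

For $n=N$ we get $|\bar z_N|\le C(1+|\bar z_0|)^\theta$. This is bounded if $\theta=0$. Otherwise its tail is $O(R^{-\nu/\theta})=o(R^{-\alpha})$, because $\nu-\alpha\theta=(\alpha-1)(\alpha-\nu)>0$.

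*Simple polytope, $\nu\le\alpha$.* Let $\Gamma$ be a narrow circular cone about an interior direction of a vertex cone. By (5), $p_1(y)\asymp|y|^{-d-d\alpha}$ for large $y$ in a conic neighborhood of $\Gamma$. Since $1+\nu<d\alpha$, (11) with small $\eta$ shows that $\mathsf m_t$ is bounded on a conic neighborhood $\Gamma'$ of $\Gamma$.

For $n<N$ and large $\bar z_0\in\Gamma$, it follows that $\bar z_n=(1-nh)\bar z_0+O(1)$. Hence $\Gamma'\cap\{|z|>R\}$ receives mass at least $cR^{-\nu}$, whereas its target mass is $O(R^{-d\alpha})$.

For $n=N$, suppose $\mathsf m_{1-h}(z)$ is large and lies in $\Gamma$. Then (11), with $\eta$ small enough, forces $z\in\Gamma'$, where $\mathsf m_{1-h}$ is bounded. So the output never visits the far part of $\Gamma$. ∎

### C.3 Proof of Theorem 8

Lemmas 1 and 4 and Propositions 5 and 6 give (a)$\Rightarrow$(b). Clearly (b) implies (c) and (d). Suppose now that $\mathcal K$ is not monotypic. Take $I,\zeta,G$ from Lemma 4(b), fix $k\in I$, and put $n=|I|$. Define
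$$\mathcal G_R=\{z:\lambda_i(z)\ge R\text{ whenever }F_i\supset G\},\qquad \mathcal B_R(\eta)=\{z:|z-R\zeta|\le\eta R\}.$$

**Step 1: a regular law gives $\mathcal G_R$ mass $O(R^{-\alpha(n+1)})$.** Among the facets containing $G$, choose $n+1$ with independent normals. Use their slacks as part of an affine coordinate system, and integrate each over $(0,R^{-1/\kappa})$. The other factors in the density are bounded.

**Step 2: for small $\eta$ and large $R$, $\mathcal B_R(\eta)\subset\mathcal G_{cR}$.** Take $3\eta$ smaller than the distance from $\zeta$ to each normal cone not containing it. For $z\in\mathcal B_R(\eta)$, let $E=\{j:\lambda_j\ge\eta R/\sum_i|a_i|\}$.

For large $R$, compactness shows that the facets in $E$ intersect in a face $G'$. By (1), $\zeta$ is within $3\eta$ of $\mathcal N(G')$. Hence $\zeta\in\mathcal N(G')$, and so $G'\subset G$.

If $F_i\supset G$, then $s_i$ vanishes at every vertex where $\sum_{j\in E}s_j$ does. Thus $s_i\le C\sum_{j\in E}s_j$ at all vertices, and therefore on $\mathcal K$. This gives $\lambda_i\ge cR$.

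**Step 3: the interpolation has more mass there.** Suppose that, for some $L$ and all large $R$, the prior satisfies
$$\mathbb P\big(R\le\lambda_k\le LR,\ \lambda_j\le L\text{ for }j\ne k\big)\ge cR^{-\alpha}.\tag{12}$$
Every regular law has this property. Fix $t\in(0,1)$. Cutting $[R,LR]$ into a bounded number of short intervals, we find a sequence $R\to\infty$ along which
$$\mathbb P\big(|(1-t)Z_0-R\xi_ka_k|\le\eta R/2\big)\ge cR^{-\alpha}.$$
The set $I\setminus\{k\}$ is a face set. Integrating near a relative interior point of its face gives
$$\mathbb P\Big(\Big|tZ_1-R\sum_{i\in I\setminus\{k\}}\xi_ia_i\Big|\le\eta R/2\Big)\ge cR^{-\alpha(n-1)}.$$
By independence, along this sequence,
$$\mathbb P\big(Z_t\in\mathcal B_R(\eta)\big)\ge c_{t,\eta}R^{-\alpha n}.\tag{13}$$

**Step 4: (c) fails.** The first iterate is $(1-h)\bar z_0+h\mathbb EZ_1$. For a regular prior and small $\eta$, Steps 1 and 2 show that it lies in $\mathcal B_R(\eta)$ with probability $O(R^{-\alpha(n+1)})$. By (13), $D_\infty(\hat\pi_h,\pi_h)=\infty$.

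**Step 5: (d) fails.** We use the superposition principle (see Ambrosio and Crippa, 2014). Suppose a weakly continuous curve of probability measures $\mu_t$ on $\mathbb R^m$ solves the continuity equation with a field $b$ satisfying $\int_0^1\!\int|b|\,d\mu_t\,dt<\infty$. Then the $\mu_t$ are the marginals of a random integral curve of $b$.

Assume $\int_0^1\omega<\infty$. The map $z\mapsto(\log\lambda_i(z))_i$ is a proper embedding. The images of the laws $p_t$ under it therefore solve a continuity equation whose field has coordinates bounded by $\omega(t)$.

By superposition, all the $p_t$ can be coupled so that each $\lambda_i$ changes by at most a fixed factor. Hence the prior inherits (12) from the target, and every $p_t$ inherits the bound of Step 1. By Step 2, this contradicts (13). ∎

### C.4 Proof of Theorem 9

For $N=1$ the output is a point mass. We show that, for each $N\ge2$, only finitely many $\gamma$ admit a bound $\hat\pi_1\le L\pi_1$.

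**Step 0: a wall outside the fan.** A $d$-polytope in which every $j$ vertices span a face, for some $j>d/2$, is a simplex (Grünbaum, 2003, §7.1). Applied to the polar polytope, this shows that some set of $d-1$ facets is not a face set.

Take a minimal non-face subset and an element $k$ of it. Extend the remaining elements to a face set $J$ of size $d-2$. Then $I=J\cup\{k\}$ has size $d-1$ and is not a face set. Its span $H$ contains no other normal.

Choose $j_0\notin J$ such that $J\cup\{j_0\}$ is a face set. Let $\mathbf n$ be the unit normal to $H$ with $\mathbf n\cdot a_{j_0}>0$.

**Step 1: the far-field sampler.** Let $\Omega$ be the complement of the hyperplanes spanned by normals. Let $\zeta$ range over a compact subset of $\Omega$, and let $R$ be large.

If $R\zeta=\sum_i\xi_ia_i+O(1)$ with $\xi\ge0$, then for small $\eta$ the normals with $\xi_i\ge\eta R$ span $\mathbb R^d$. Hence $M[\xi]\succeq cR^2I$. It follows that $M(R\zeta)\asymp R^2I$ and that (S) holds at these points. By Proposition 5, the functions $R^{d+d\alpha}p_t(R\zeta)$ and $\mathsf m_t(R\zeta)/R$ are locally bounded and equicontinuous on $\Omega$. We identify their limits by counting large jumps, as in hidden regular variation (Lindskog et al., 2014).

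Consider a regular law and a face set $E$, with face $F_E$. Use the slacks in $E$ as coordinates and substitute $s_i=\lambda_i^{-1/\kappa}$. On each set $[\eta,\infty)^E$, this gives convergence in total variation:
$$R^{\alpha|E|}\operatorname{Law}\big((\lambda_i/R)_{i\in E}\big)\longrightarrow c_E\prod_{i\in E}\xi_i^{-1-\alpha}\,d\xi.$$
Here $c_E$ is a positive geometric constant times $\int_{F_E}q\prod_{j\notin E}s_j^{\beta-1}$. Write $c^0_E$ and $c^1_E$ for the constants of the prior and the target.

Fix $t\in(0,1)$. Up to a bounded term, $Z_t$ is a combination of normals with the $2m$ coefficients $(1-t)\lambda_i(Z_0)$ and $t\lambda_i(Z_1)$. Call a coefficient large if it exceeds $\eta R$. For small $\eta$, if $Z_t/R$ is in our compact set, the large coefficients involve a spanning set of normals.

By (7), having more than $d$ large coefficients has probability $O_\eta(R^{-(d+1)\alpha})$. The same bound holds with the weight $|Z_1|/R$, since $\alpha>1$. If exactly $d$ are large, their indices form disjoint face sets $E_0,E_1$ whose union $B$ is a basis. The other coefficients change $Z_t/R$ and $tZ_1/R$ by $O(\eta)$.

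Write $\zeta=\sum_{i\in B}\xi_i^Ba_i$, and define
$$g_B(\zeta)=\frac{\mathbf 1\{\xi^B>0\}}{|\det(a_i)_{i\in B}|}\prod_{i\in B}(\xi_i^B)^{-1-\alpha},\qquad c_t(E_0,E_1)=c^0_{E_0}c^1_{E_1}(1-t)^{\alpha|E_0|}t^{\alpha|E_1|}.$$
Letting $R\to\infty$ and then $\eta\to0$ identifies the weak limits of the rescaled functions $p_t$ and $p_t\mathsf m_t$. Equicontinuity makes the convergence locally uniform. Thus
$$\frac{t\,\mathsf m_t(R\zeta)}R\longrightarrow\bar{\mathsf m}_t(\zeta)=\frac{\sum c_t(E_0,E_1)\,g_B(\zeta)\sum_{i\in E_1}\xi_i^Ba_i}{\sum c_t(E_0,E_1)\,g_B(\zeta)},\tag{14}$$
where the outer sums run over all such pairs $(E_0,E_1)$.

**Step 2: the sampler near the wall.** Let $\mathcal C$ be the relative interior of $\operatorname{pos}I$. Use the coordinates
$$\iota_\delta(\xi,\ell)=\sum_{i\in I}\xi_ia_i+\delta\ell\,\mathbf n.$$
Take $\ell>0$, and suppose $\sum_i\xi_ia_i\in\mathcal C$ lies on no hyperplane spanned by normals other than $H$. Let $\delta\to0$.

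If $B\not\supset I$, then $g_B$ stays bounded. If $B=I\cup\{j\}$, then $g_B=0$ unless $\mathbf n\cdot a_j>0$. In that case, for a constant $\theta_j>0$,
$$g_B=(\theta_j+o(1))(\delta\ell)^{-1-\alpha}\prod_{i\in I}\xi_i^{-1-\alpha}.$$
The bounded terms therefore contribute $O(\delta^{1+\alpha})=o(\delta)$ to (14).

Consider the triples $(j,E_0,E_1)$ with $\mathbf n\cdot a_j>0$, where $E_0,E_1$ are face sets partitioning $I\cup\{j\}$. Give them probabilities proportional to $\theta_jc_t(E_0,E_1)$. Let $w_i(t)$ be the probability that $i\in E_1$, and let $w_\perp(t)$ be the probability that $j\in E_1$. All these numbers are positive, because $(j_0,\{k\},J\cup\{j_0\})$ and $(j_0,J\cup\{j_0\},\{k\})$ are such triples.

In the coordinates $(\xi,\ell)$, the map (14) converges locally uniformly to $\operatorname{diag}(w_i,w_\perp)$. Now compose the steps (10), letting first $R\to\infty$ and then $\delta\to0$. Away from finitely many hyperplanes, the rescaled sampler converges locally uniformly to the positive diagonal map $\Pi$ with entries
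$$\Pi_i=(1-h)\prod_{n=1}^{N-1}\left[\frac{1-nh-h}{1-nh}+\frac{w_i(nh)}{n(1-nh)}\right],\qquad i\in I\cup\{\perp\}.\tag{15}$$

**Step 3: a bounded ratio forces $\Pi_k=\Pi_i$ for some $i\in J$.** Let $\Lambda(\zeta)$ be the product of the $d$ largest fan coordinates of $\zeta$. It is continuous and vanishes exactly on the normal cones of dimension less than $d$. By (5), on compact subsets of $\Omega$ and for large $R$,
$$p_0(R\zeta)\asymp p_1(R\zeta)\asymp R^{-d-d\alpha}\Lambda(\zeta)^{-1-\alpha}.$$
The implied constants do not depend on the compact set.

Suppose $\hat\pi_1\le L\pi_1$. Take a small closed box $U$ in the coordinates $(\xi,\ell)$, such that $U$ and $\Pi U$ avoid the exceptional hyperplanes. Let $U'$ be a small neighborhood of $\Pi U$. For small $\delta$ and then large $R$, the sampler maps $R\iota_\delta U$ into $R\iota_\delta U'$. Hence
$$p_0(R\iota_\delta U)\le L\,p_1(R\iota_\delta U').$$
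Pass to both limits, shrink $U'$ to $\Pi U$, and then shrink $U$ to a point. This gives $\Lambda(\Pi\zeta)\le L'\Lambda(\zeta)$ on a dense subset of $\mathcal C$, with $L'$ independent of $\zeta$. By continuity it holds on all of $\mathcal C$. Thus $\Pi$ maps $X=\mathcal C\cap\{\Lambda=0\}$ into itself.

The set $X$ is a finite union of convex pieces of hyperplanes of $H$, since no normal cone spans $H$. Hence $\Pi$ permutes the finitely many hyperplanes of $H$ that meet $X$ in dimension $d-2$.

Let $\zeta$ be in the relative interior of $\operatorname{pos}J$. The ray $\{\zeta+sa_k:s>0\}$ must meet $X$. Otherwise it would stay in one vertex cone, which would contain both $\zeta$ and $a_k$, making $I$ a face set.

So the projection of $X$ along $a_k$ has dimension $d-2$, and one of the permuted hyperplanes does not contain $a_k$. Its equation is $\xi_k=\sum_{i\in J}e_i\xi_i$, with some $e_i\ne0$ because it meets $\mathcal C$. A power of $\Pi$ preserves this hyperplane. Since the entries of $\Pi$ are positive, $\Pi_k=\Pi_i$.

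**Step 4: this equality is exceptional.** For the tilted target, up to a normalization that cancels in (14),
$$c^1_E=c_E+\gamma c'_E,$$
where $c'_E=0$ if $k\in E$, and $c'_E>0$ otherwise. Hence the entries (15) are rational functions of $\gamma$.

Let $\gamma\to\infty$. Triples with $k\in E_1$ have constant weight, while the weight of $(j_0,\{k\},J\cup\{j_0\})$ grows linearly. So $w_k\to0$, and $w_i$ has a positive limit for each $i\in J$.

In the last factor of (15), the first summand is zero. Therefore $\Pi_k\to0$, while $\Pi_i$ has a positive limit. Each $\Pi_i-\Pi_k$ is thus a nonzero rational function and has finitely many zeros. Taking the union over $i\in J$ and $N\ge2$ completes the proof. ∎
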